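# Reconstructing an Epidemic Outbreak Using Clock Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Two neighbors infected in the same time step never attempt to infect each other, so the edge between them does not enter the likelihood of an independent cascade. The known approximation guarantee for maximum likelihood cascade reconstruction (CascadeMLE) concerns a surrogate objective that charges for these edges anyway. We study the exact negative log-likelihood, for a common transmission probability $p\le 1/2$ on a network with $n$ nodes and maximum degree $\Delta$. For fixed $p$, it is NP-hard to approximate within $n^{1-\eta}$ for any $\eta>0$, or within $\Omega(\Delta)$, even if the network is nearly regular and every node is known to be infected.

Our main result is that this barrier disappears in nearly regular networks in which no set of nodes resembles a bipartite component. There, every connected set $U$ with $|\delta(U)|$ outgoing edges has a spanning tree in which all but $\mathrm{polylog}(n)\,(|U|+|\delta(U)|)$ of the edges inside $U$ join nodes of equal depth. This gives a randomized polylogarithmic approximation for the exact objective on such networks. If the network is also an expander and everyone is known to be infected, the most likely cascade infects all but a $\mathrm{polylog}(n)/\Delta$ fraction of the population in one step.

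## Introduction

When only some cases of an outbreak are reported, a natural reconstruction is the most likely cascade that contains them. Mishra et al. (2023) formulate this as the CascadeMLE problem for the independent cascade (IC) model. They point out that a cascade must pay for its failed infection attempts as well as its successful ones.

Their likelihood has one exception. An edge between two nodes at the same level of the cascade is never tried, and costs nothing. They argue that such edges are rare in practice, and charge them as failures. For the resulting surrogate they obtain a logarithmic approximation.

However, a maximum likelihood estimator is free to seek out same-level edges, whether or not typical cascades have many. This raises our question: *how many contacts can a cascade hide inside its own levels, and what does this do to the reconstruction problem?* In a large class of networks the answer is nearly all of them. A thin subtree can deliver the infection to almost every node of a region at the same moment, as a clock tree delivers a signal on a chip.

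**Our Contributions.** We study the exact objective for a common transmission probability $p\le 1/2$. Let $c=\ln\frac1p$ and $d=\ln\frac1{1-p}$, and let $k$ be the number of observed infections.

- We show that, unless P = NP, the best approximation ratio on networks of maximum degree $\Delta$ is $\Theta(1+\Delta d/c)$. For fixed $p$ and $\eta>0$, a ratio of $n^{1-\eta}$ is also impossible. Both lower bounds hold on nearly regular networks with full observation (Theorem 1).
- We consider networks that are $\varepsilon$-far from bipartite at every scale (Assumption 1), a condition that also forces all degrees to be at least $\varepsilon\Delta$. We prove that every connected set $U$ has a spanning tree in which only $O(\varepsilon^{-1}\log n)^{11}(|U|+|\delta(U)|)$ of the edges inside $U$ join different levels (Theorem 2).
- On these networks we give a randomized $O(\varepsilon^{-11}\log^{12}n\log k)$-approximation for the exact objective (Theorem 3). An optimal solution of the surrogate can be off by a factor $\Omega(nd/c)$ on the same class (Observation 1).
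- If such a network is also an expander, no node is known to be uninfected, and enough cases are observed, we show that every optimal cascade infects almost everyone simultaneously (Corollary 1).

The results are asymptotic. We have not optimized the exponents, and we report no experiments.

## Related Work

Rozenshtein et al. (2016) and Jang et al. (2021) reconstruct cascades with Steiner tree objectives that ignore failed attempts. Zhu and Ying (2014) use the exact probability of a sample path, with a rigorous analysis on trees. Mishra et al. (2023) prove that CascadeMLE is NP-hard and give a $4\ln k$-approximation for the surrogate. Mishra, Adiga, and Vullikanti (2026) extend this to pooled tests, again charging for same-level edges. Zong et al. (2012) and Qiu et al. (2023) prove hardness for other reconstruction problems with timing information. We know of no earlier hardness of approximation or nontrivial guarantee for the exact objective on general networks.

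Trees with all sinks at the same distance from the root are known as zero-skew or clock trees (Charikar et al. 2004). We borrow the idea of building them by repeated pairing from Kahng, Cong, and Robins (1991). In that literature the tree lies in a metric space and wires can be lengthened at will. Here all paths and all delays must be node-disjoint in a given graph. A related parity statement is due to Ai et al. (2024): every connected regular nonbipartite graph has a spanning tree whose leaves all have depths of the same parity.

Our assumption is a form of the bipartiteness ratio of Trevisan (2012). We also use recursive sparse cuts (Kannan, Vempala, and Vetta 2004) and the counting of sets by small fingerprints (Kleitman and Winston 1982). Lemma 2 is an analogue, for weak expansion, of the node sampling theorem of Censor-Hillel et al. (2017) for connectivity. Lemma 5 follows Duan (2026), who treats two terminals and suggests the extension to more.

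## Preliminaries

**Spread model.** The contact network $G=(V,E)$ is simple and connected, with $n\ge3$ nodes and maximum degree $\Delta$. An outbreak starts at one node. In the step after its infection, a node infects each susceptible neighbor independently with probability $p\le1/2$, and then recovers. Thus $c\ge d>0$. We write $e(X)$ for the number of edges inside $X$, $e(X,Y)$ for the number between disjoint sets $X$ and $Y$, and $\delta(X)$ for the set of edges leaving $X$.

**Probability of a cascade.** A cascade is a connected rooted subgraph $T$. The *level* of a node is its distance from the root in $T$. Following Mishra et al. (2023), the negative log-likelihood $\overline{\mathrm{Cost}}(T)$ charges $c$ for each edge of $T$. It charges $d$ for each other edge that leaves $V(T)$ or joins two different levels.

Replacing $T$ by a breadth-first tree of $T$ preserves the levels and does not raise the cost, so we consider only trees. For a tree $T$ with node set $U$, let $\mathrm{skew}(T)$ be the number of edges of $G[U]$, including tree edges, whose ends have different levels. Then

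$$\overline{\mathrm{Cost}}(T)=(c-d)(|U|-1)+d\,\big(|\delta(U)|+\mathrm{skew}(T)\big).\tag{1}$$

The surrogate $\mathrm{Cost}(T)$ is obtained by replacing $\mathrm{skew}(T)$ with $e(U)$.

**The CascadeMLE problem.** We are given a set $S_1$ of $k\ge2$ infected nodes and a set $S_0$ of uninfected nodes. A set $U$ is *consistent* if $G[U]$ is connected, $S_1\subseteq U$ and $U\cap S_0=\emptyset$. We assume that such a set exists. The goal is to find a cascade with a consistent node set that minimizes $\overline{\mathrm{Cost}}$. We denote the minimum by $\mathrm{OPT}$.

**Theorem 1.** *There are absolute constants $\alpha>0$, $\kappa$ and $\Delta_0$ such that the following hold.*

*(a) Fix $\Delta\ge\Delta_0$ and $p\le1/2$ with $\alpha\Delta d/c\ge1$. It is NP-hard to approximate CascadeMLE within $\alpha\Delta d/c$, even if $S_1=V$ and all degrees lie in $[\Delta-\kappa-3,\Delta]$.*

*(b) Fix $p\le 1/2$ and $\eta>0$. It is NP-hard to approximate CascadeMLE within $n^{1-\eta}$, even if $S_1=V$ and all degrees differ by at most $\kappa+3$.*

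*(c) CascadeMLE has a polynomial-time $2(1+2\Delta d/c)$-approximation.*

*Proof.* We reduce from gap set splitting. The input is a hypergraph with $M$ edges of sizes 2 to 4, in which every vertex lies in between 1 and $\kappa$ edges. For some constants $\kappa$ and $\theta>0$, it is NP-hard to distinguish the following cases:

- some 2-coloring has no monochromatic edge;
- every 2-coloring has at least $\theta M$ monochromatic edges.

Without the bound $\kappa$, this is due to Håstad (2001). The bound follows from the expander replacement of Papadimitriou and Yannakakis (1991), with each equality constraint written as two edges of size 2 through a new vertex.

Let $\mu\ge4$ be an integer. Take a complete binary tree with $O(M)$ nodes and all leaves at depth $\ell$, containing a private leaf $w_i$ for each hypergraph vertex $i$. Add nodes $x_i,y_i$ forming a triangle with $w_i$. Call all these nodes the *skeleton*.

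For each hyperedge $f$, add a complete bipartite *gadget* with sides $A_f,A'_f$ of size $\mu$. For each $i\in f$, join $x_i$ to its own node of $A_f$. Finally, give each skeleton node $\mu$ new neighbors that form a clique. All degrees lie in $[\mu,\mu+\kappa+3]$, and $n=\Theta(\mu M)$. Set $S_1=V$.

Suppose some coloring has no monochromatic edge. Spread the infection down the binary tree, and place $x_i$ at level $\ell+1$ or, through $y_i$, at level $\ell+2$ according to its color. Each gadget can then be entered at two nodes $u,u'\in A_f$, at levels $\ell+2$ and $\ell+3$. Let $u$ infect one node $v\in A'_f$, which has level $\ell+3$. Let $v$ infect the rest of $A_f$, and let $u'$ infect the rest of $A'_f$. All these remaining nodes have level $\ell+4$. Each skeleton node infects its own clique.

Every edge between different levels touches the skeleton or one of the three chosen nodes of a gadget. So the skew is $O(\mu M)$, and $\mathrm{OPT}=O(c\mu M)$.

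Now suppose that we are in the second case, and take any rooted spanning tree. Color $i$ by the parity of the level of $x_i$. At least $\theta M-1$ hyperedges $f$ are monochromatic and have a gadget that does not contain the root. Let $\pi$ be the color of such an $f$. By induction on the level, all nodes of $A_f$ have parity $1-\pi$ and all nodes of $A'_f$ have parity $\pi$. Hence all $\mu^2$ gadget edges join different levels, and $\mathrm{OPT}\ge d(\theta M-1)\mu^2$.

The gap is $\Omega(\mu d/c)$. Taking $\mu=\Delta-\kappa-3$ proves (a), and taking $\mu=M^{\lceil 2/\eta\rceil}$ proves (b).

For (c), find a Steiner tree for $S_1$ in $G-S_0$ with at most twice the minimum number of edges (Kou, Markowsky, and Berman 1981). If it has $m$ edges, then $\mathrm{OPT}\ge cm/2$. By (1), its cost is at most $cm+d\Delta(m+1)\le(c+2d\Delta)m$. □

**Remark.** Theorem 1 does not contradict the guarantee of Mishra et al. (2023), which is proved for $\mathrm{Cost}$. It shows that the guarantee cannot be transferred to $\overline{\mathrm{Cost}}$ unless P = NP.

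## Difference between CascadeMLE and Surrogate Solutions

If $S_1=V$, all spanning trees have the same surrogate cost, so the surrogate expresses no preference. With partial observations it can prefer the wrong set of nodes.

**Observation 1.** *There are instances on the complete graph in which every minimizer of $\mathrm{Cost}$ has exact cost $\Omega(nd/c)\cdot\mathrm{OPT}$.*

*Proof.* Let $n\ge4$ be even, $k=n/2$ and $S_0=\emptyset$. The number of edges touching $U$ increases when a node is added to $S_1$, and never decreases afterwards. So every minimizer of $\mathrm{Cost}$ has $U=S_1$, and its exact cost is at least $dn^2/4$. A star spanning $V$ has exact cost $c(n-1)$. □

This suggests the opposite surrogate, in which failed attempts inside the cascade are all free:

$$\Phi(U)=c|U|+d|\delta(U)|.$$

Since $\mathrm{skew}(T)\ge|U|-1$ and $|U|\ge2$, equation (1) gives

$$\overline{\mathrm{Cost}}(T)\ge\Phi(U)/2\tag{2}$$

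for every feasible cascade. We show next that this lower bound is nearly attained once gadgets like those of Theorem 1 are excluded.

## Our Approach

For disjoint $X,Y\subseteq V$, define

$$\beta_G(X,Y)=2e(X)+2e(Y)+|\delta(X\cup Y)|.$$

This quantity vanishes exactly when $X$ and $Y$ are the two sides of a union of bipartite components.

**Assumption 1.** *For a given $\varepsilon\in(0,1]$, all disjoint $X,Y\subseteq V$ satisfy $\beta_G(X,Y)\ge\varepsilon\Delta|X\cup Y|$.*

Taking a single node shows that all degrees are at least $\varepsilon\Delta$. The assumption allows arbitrarily sparse cuts and large diameter. It holds in each of the following cases.

- *Every node lies in at least $2\varepsilon\Delta^2$ triangles.* At least $\frac23\varepsilon\Delta^2|X\cup Y|$ triangles meet $X\cup Y$. The edges of each contribute at least 2 to $\beta_G(X,Y)$, and an edge lies in fewer than $\Delta$ triangles.
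- *$G$ is regular and its least adjacency eigenvalue is at least $-(1-2\varepsilon)\Delta$.* For $z=\mathbf 1_X-\mathbf 1_Y$ we have $2\beta_G(X,Y)\ge\sum_{uv\in E}(z_u+z_v)^2\ge2\varepsilon\Delta|X\cup Y|$.

Throughout, let

$$L=\lceil K\varepsilon^{-1}\ln n\rceil,$$

where $K$ is a sufficiently large absolute constant. Thus $L$ exceeds any absolute constant multiple of $\varepsilon^{-1}\ln n$ that appears below.

**Theorem 2.** *Under Assumption 1, for every nonempty $U$ with $G[U]$ connected, one can find in expected polynomial time a rooted spanning tree $T$ of $G[U]$ with*

$$\mathrm{skew}(T)\le L^{11}\big(|U|+|\delta(U)|\big).$$

**Theorem 3.** *Under Assumption 1, Algorithm 1 runs in expected polynomial time and returns a feasible cascade $\hat T$ with*

$$\overline{\mathrm{Cost}}(\hat T)\le O(\varepsilon^{-11}\log^{12}n\,\log k)\cdot\mathrm{OPT}.$$

**Algorithm 1: ClockCascade**

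*Input:* A network $G$ satisfying Assumption 1, the parameters $\varepsilon$ and $p$, and the sets $S_0,S_1$.
*Output:* A rooted tree with a consistent node set.

1. Find a consistent set $U$ that approximately minimizes $\Phi$ (Lemma 5).
2. If $\Delta\le L^{11}$, return any rooted spanning tree of $G[U]$.
3. Partition $U$ into a backbone $B$, a discarded set $J$, and good pieces (Lemma 1).
4. In each good piece, build a spanning tree with almost all nodes on one level (Lemma 4).
5. Take a rooted spanning tree of $G[B]$. Attach each node of $J$, and the root of each piece, to a neighbor in $B$. Return the result.

If $\Delta\le L^{11}$, every spanning tree satisfies Theorem 2. We therefore assume $\Delta>L^{11}$ in Lemmas 1 to 4.

We use Chernoff bounds and the following greedy bound.

**Hitting sets.** Any family of at most $n$ subsets of a set $X$, each of size at least $h>0$, has a hitting set of size at most $2(|X|/h)\ln n$. It can be found in polynomial time.

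### Cutting the Infected Set into Pieces

For $P\subseteq V$, the *double cover* $\hat P$ has node set $P\times\{0,1\}$. Each edge $uv$ of $G[P]$ gives it two edges, $(u,0)(v,1)$ and $(v,0)(u,1)$. A nonempty set $P$ is *good* if:

- $G[P]$ has minimum degree at least $\varepsilon\Delta/4$; and
- every set $Y$ of at most $|P|$ nodes of $\hat P$ has at least $L^9|Y|$ outgoing edges in $\hat P$.

The required expansion is polylogarithmic per node, however large $\Delta$ is. This is why cutting into good pieces is cheap.

**Lemma 1.** *Let $G[U]$ be connected and let $W=|U|+|\delta(U)|$. In polynomial time, $U$ can be partitioned into a connected dominating set $B$ of $G[U]$, a set $J$, and good pieces, so that*

$$\Delta|B|\le LW\qquad\text{and}\qquad\Delta|J|+\sum_{\text{pieces }P}|\delta(P)|\le L^{11}W/2.$$

*Proof.* At most $2|\delta(U)|/(\varepsilon\Delta)$ nodes have degree less than $\varepsilon\Delta/2$ in $G[U]$. Take these nodes together with a hitting set for the neighborhoods of the others. This gives a dominating set of size at most $4W\ln n/(\varepsilon\Delta)$. While it is disconnected, two of its components are at distance at most 3, and we join them. This at most triples its size and gives $B$.

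Start with the single piece $U\setminus B$, and let $\Psi=\sum_P|\delta(P)|$, with boundaries taken in $G$. Initially $\Psi\le(1+L)W$. We use two operations, and drop any piece that becomes empty.

*Discard.* Suppose $Q=X_0\cup X_1\subseteq P$ is nonempty and $\beta_{G[P]}(X_0,X_1)\le\varepsilon\Delta|Q|/4$. Move $Q$ to $J$. We have $e(Q,P\setminus Q)\le\varepsilon\Delta|Q|/4$, while Assumption 1 gives $e(Q,V\setminus P)\ge3\varepsilon\Delta|Q|/4$. So $\Psi$ falls by at least $\varepsilon\Delta|Q|/2$.

*Split.* Suppose $I\subset P$, $0<|I|\le|P|/2$ and $e(I,P\setminus I)\le3L^{10}|I|$. Replace $P$ by $I$ and $P\setminus I$. Then $\Psi$ rises by at most $6L^{10}|I|$.

We claim that in polynomial time we can either certify that a piece $P$ is good or apply an operation to it. A node of degree less than $\varepsilon\Delta/4$ in $G[P]$ can be discarded. If there is none, run the $O(\log n)$-approximation for edge expansion of Leighton and Rao (1999) on $\hat P$. Either it certifies that $P$ is good, or it returns a nonempty $Y$ with $|Y|\le|P|$ and $|\delta_{\hat P}(Y)|\le L^{10}|Y|$.

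In the latter case, partition $P$ into four sets. The nodes of $I$ have both copies in $Y$, those of $X_i$ have only copy $i$ in $Y$, and those of $O$ have neither. Put $Q=X_0\cup X_1$. Checking the two copies of each edge gives

$$|\delta_{\hat P}(Y)|=\beta_{G[P]}(X_0,X_1)+2e(I,O),\qquad|Y|=2|I|+|Q|.$$

If $|Q|\ge|I|$, then $\beta_{G[P]}(X_0,X_1)\le3L^{10}|Q|\le\varepsilon\Delta|Q|/4$, and we discard $Q$. Otherwise $e(I,P\setminus I)\le|\delta_{\hat P}(Y)|\le3L^{10}|I|$, and we split. This proves the claim.

There are at most $2n$ operations. A node lies in the part $I$ of a split at most $\log_2n$ times, since its piece at least halves each time. At the end, therefore,

$$\Psi+\varepsilon\Delta|J|/2\le(1+L)W+6L^{10}|U|\log_2n\le\varepsilon L^{11}W/4.$$

Multiplying by $2/\varepsilon$ gives the second bound. □

### Synchronizing One Piece

Fix a good piece $P$. We build its tree backwards in time, merging branches in phases. Each phase needs a fresh subgraph in which to merge, and each time step needs fresh nodes at which to wait. We reserve both at random. Set

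$$q=\frac1{4L^2},\qquad a=\frac{q\varepsilon\Delta}8,\qquad b=2q\Delta,\qquad\gamma=\frac{L^4}\Delta,\qquad H=\Big\lfloor\frac\Delta{2L}\Big\rfloor.$$

Note that $b/a=16/\varepsilon$, $\gamma a\ge8$ and $\gamma<L^{-7}$.

Independently, each node of $P$ joins at most one of the following classes:

- $V_{j,i}$, for $1\le j\le L^2$ and $i\in\{0,1\}$, with probability $q$ each;
- $C_\tau$, for $1\le\tau\le H$, with probability $L/\Delta$ each.

These probabilities sum to at most 1. Let $F_j$ be the bipartite graph of the edges between $V_{j,0}$ and $V_{j,1}$. For a graph $F$, write $|F|$ for its number of nodes, and $\partial X$ for the set of nodes outside $X$ with a neighbor in $X$. Call $F$ a *$\gamma$-expander* if $|\partial X|\ge\gamma|X|$ whenever $|X|\le|F|/2$.

**Lemma 2.** *With probability at least $1/2$, all of the following hold.*

*(i) Every node of $P$ has a neighbor in every $C_\tau$, and $|C_1|\le2L|P|/\Delta$.*

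*(ii) Every node of $P$ has between $a$ and $b$ neighbors in every $V_{j,i}$.*

*(iii) Every $F_j$ is a $\gamma$-expander.*

*Proof.* All counts in (i) and (ii) have mean at least $\varepsilon L/4\ge(K/4)\ln n$, and there are fewer than $n$ classes. So (i) and (ii) hold with probability at least $3/4$ by Chernoff bounds.

For (iii), view $F_j$ as the subgraph of $\hat P$ induced by $(V_{j,0}\times\{0\})\cup(V_{j,1}\times\{1\})$. For an integer $1\le x\le n$, put $y=4x\ln n/a$, so that $y\le L^3x/\Delta$. Call $Y\subseteq V(\hat P)$ an *$x$-candidate* if:

- $Y$ is the set of all neighbors in $\hat P$ of some set of at most $y$ nodes; and
- both $Y$ and its complement have at least $x/2$ nodes.

Candidates do not depend on the random classes. They exist only if $y\ge1$, and there are at most $(2n+1)^y\le n^{2y}$ of them.

An $x$-candidate has at least $L^9x/2$ outgoing edges. Greedily choose at least $L^9x/(8\Delta)$ of these whose projections to $G$ are node-disjoint. This is possible because each choice rules out at most $4\Delta$ edges. The chosen edges lie in $F_j$ independently, each with probability $q^2$. Hence at least $L^5x/(256\Delta)=L\gamma x/256$ of them lie in $F_j$, except with probability

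$$\exp\big(-L^5x/(1024\Delta)\big)\le n^{-7y}.$$

By a union bound, with probability at least $1-n^{-3}$ the following holds for all $j$ and $x$:

($\ast$) every $x$-candidate is left by a matching of $F_j$ with at least $L\gamma x/256$ edges.

Assume (ii) and ($\ast$). Suppose that $X\subseteq V(F_j)$ has size $x\le|F_j|/2$, and that its boundary $Z=\partial X$ in $F_j$ has size less than $\gamma x$. Let $Z'$ be the set of nodes of $F_j$ with at least $a/2$ neighbors in $Z$. Then $|Z'|\le2b|Z|/a$, so

$$|Z\cup Z'|\le33\gamma x/\varepsilon\le x/2.$$

Every node of $X\setminus Z'$ has more than $a/2$ neighbors in $X$. So some set of at most $y$ nodes of $X$ contains a neighbor of each of them. Let $Y$ be the set of all neighbors of this set in $\hat P$. Then

$$X\setminus Z'\subseteq Y\cap V(F_j)\subseteq X\cup Z.$$

Hence $Y$ and its complement both have at least $x/2$ nodes, and $Y$ is an $x$-candidate.

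Consider an edge $uv$ of $F_j$ with $u\in Y$ and $v\notin Y$. If $u\notin Z$, then $u\in X$, so $v\in X\cup Z$. Since $v\notin X\setminus Z'$, we get $v\in Z\cup Z'$. Thus every such edge touches $Z\cup Z'$. This contradicts ($\ast$), because $33/\varepsilon<L/256$. □

The next lemma merges many branches at once. It bounds the path lengths in two ways. The first bound controls how many nodes are used, and the second controls how much time passes.

**Lemma 3.** *Let $F$ be a bipartite $\gamma$-expander on at most $n$ nodes, with all degrees in $[a,b]$. Let $A$ be a set of $N\ge2$ nodes on one side, and put*

$$R=1+\Big\lfloor\min\Big\{\frac{8|F|}{aN},\;1+\frac{4\ln n}\gamma\Big\}\Big\rfloor.$$

*In polynomial time one can find at least $N/L$ node-disjoint paths, each of positive even length at most $2R$, and each meeting $A$ exactly in its two ends.*

*Proof.* Repeatedly take a shortest path between two distinct remaining nodes of $A$, choosing the closest pair in the current graph, and delete its nodes. Stop when no such path has length at most $2R$. By minimality, a chosen path contains no third node of $A$. Its length is even because $F$ is bipartite.

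Suppose that only $m<N/L$ paths are found. Let $Z$ be the set of their nodes, and let $Z_r$ be the set of nodes on those paths of length at most $2r$. Then $|Z_r|\le3rm$.

Call the nodes of $A\setminus Z$ *survivors*. From now on, distances and balls are taken in $F-Z$. Balls of radius $R$ around distinct survivors are disjoint. Put $h=\max\{1,\lceil6bm/a\rceil\}$, so that $h\ge6m$.

*Claim 1. If $w$ is at distance $\rho$ from a survivor $x$, then every neighbor of $w$ in $Z$ lies in $Z_{\rho+1}$.*

Suppose the neighbor lies on a path of length $2r$. When this path was chosen, $x$ was within distance $\rho+1+r$ of one of its ends. Since we chose a closest pair, $2r\le\rho+1+r$.

*Claim 2. Let $1\le r\le R$. Let $D$ be a set of at least $h$ survivors, each having some node at distance $r-1$. Then the balls of radius $r$ around $D$ contain at least $ar|D|/4$ nodes in total.*

From each $x\in D$, take a shortest path with $r$ nodes. These nodes have total degree at least $ar|D|$ in $F$. By Claim 1, edges to $Z$ account for at most $b|Z_r|\le3brm\le ar|D|/2$ of this total. All other edges end in the balls. A node in the ball of $x$ has at most two neighbors on the path of $x$, since $F$ is bipartite. It has none on the other paths, since the balls are disjoint. The claim follows.

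Let $\mathrm{ecc}(x)$ be the largest distance from $x$ to a node in its component of $F-Z$. Call a survivor *trapped* if $\mathrm{ecc}(x)<R$, and *free* otherwise.

*Claim 3. At least $\max\{N/2,2h\}$ survivors are free.*

If $m=0$, then $h=1$. Since $F$ is connected and the survivors are more than $2R$ apart, all $N$ of them are free.

Suppose $m\ge1$. Group the trapped survivors by the power of two $r$ with $r\le\mathrm{ecc}(x)+1<2r$. Their components are disjoint. If a group has at least $2h$ members, let $X$ be the union of its $h$ smallest components. Then $|X|\le|F|/2$, and Claim 2 gives $|X|\ge arh/4$. Since $\gamma a\ge8$, expansion gives $|\partial X|\ge2rh$. But Claim 1 gives $\partial X\subseteq Z_{2r}$, a set of size at most $6rm\le rh$. This is a contradiction.

So at most $2h(1+\log_2n)$ survivors are trapped. Also $h\le112m/\varepsilon<112N/(\varepsilon L)$. Therefore the number of free survivors is at least $N-2m-2h(1+\log_2n)\ge N/2\ge2h$. This proves Claim 3.

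Applying Claim 2 to all free survivors with $r=R$ gives $|F|\ge aRN/8$. That is, $R\le8|F|/(aN)$.

Next, take the $h$ free survivors with the smallest balls of radius $R$. Let $X_\rho$ be the union of their balls of radius $\rho$, so that $|X_\rho|\le|F|/2$ for $\rho\le R$. For $1\le\rho<R$, Claim 1 gives $\partial X_\rho\subseteq X_{\rho+1}\cup Z_{\rho+1}$. By Claim 2,

$$|Z_{\rho+1}|\le6\rho m\le\rho h\le4|X_\rho|/a\le\gamma|X_\rho|/2.$$

Hence $|X_{\rho+1}|\ge(1+\gamma/2)|X_\rho|$. It follows that $n\ge e^{\gamma(R-1)/4}$, so $R\le1+4\ln n/\gamma$. The two bounds on $R$ together contradict its definition. □

**Lemma 4.** *For a good piece $P$, one can find in expected polynomial time a rooted spanning tree of $G[P]$ in which all but at most $L^5|P|/\Delta$ nodes have the same level.*

*Proof.* Suppose that the conclusions of Lemma 2 hold. We assign *heights* and parents to nodes, so that a parent is always one higher than its child. The *front* is the set of nodes that have a height but no parent. Between phases, all nodes of the front have the same height. Initially the front is $C_1$, at height 1.

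As long as the front has at least two nodes, we run a phase. If the front has height $\tau$, phase $j$ proceeds as follows.

1. Each front node chooses a neighbor in $V_{j,0}$ as its parent. Let $A$ be the set of these parents, and give them height $\tau+1$. If $|A|=1$, stop.
2. Apply Lemma 3 to $F_j$ and $A$, obtaining $R$ and the paths. On each path, every node other than the midpoint takes as its parent its neighbor toward the midpoint. Both ends have height $\tau+1$, so the two halves give the midpoint the same height, which is at most $\tau+1+R$.
3. While some node of height $i<\tau+1+R$ has no parent, give it a parent in $C_{i+1}$, of height $i+1$. Several nodes may choose the same parent.

No node receives two different heights. A node of $C_i$ can receive only height $i$, and the nodes of $F_j$ are used only in phase $j$, on disjoint paths or as members of $A$.

Each path merges two branches, so the new front has at most $(1-1/L)|A|$ nodes. Since $n(1-1/L)^{L^2}<1$, the process stops within $L^2$ phases. A phase raises the height by at most

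$$R+1\le3+4\Delta\ln n/L^4\le\Delta/(4L^3).$$

So no height exceeds $1+\Delta/(4L)\le H$, and all the classes that we need exist.

Every node used in a phase is an ancestor of a node of $A$, or is in $A$. The number of such nodes is at most

$$|A|(R+1)\le\frac{8|P|}a+2|C_1|\le\Big(\frac{256L^2}\varepsilon+4L\Big)\frac{|P|}\Delta.$$

Summing over the phases and adding $|C_1|$ gives at most $L^5|P|/\Delta$ nodes.

Give every remaining node of $P$ height 0 and a parent in $C_1$. We obtain a spanning tree, rooted at the last front node, in which all nodes of height 0 have the same level.

If a step fails or the final bound is violated, we draw new classes. By Lemma 2, the expected number of attempts is at most two. □

*Proof of Theorem 2.* Run steps 2 to 5 of Algorithm 1. Since $B$ is connected and dominates $U$, the result is a rooted spanning tree. Attaching a piece shifts all of its levels by the same amount. So an edge between different levels must touch $B\cup J$, join two pieces, or touch one of the exceptional nodes of Lemma 4. Therefore

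$$\mathrm{skew}(T)\le LW+L^{11}W/2+L^5|U|\le L^{11}W.\qquad\square$$

### Choosing the Infected Set

It remains to minimize $\Phi$. The following lemma does not need Assumption 1.

**Lemma 5.** *In polynomial time one can find a consistent set $U$ for which $\Phi(U)$ is within a factor $O(\log n\log k)$ of the minimum over consistent sets.*

*Proof.* We use the following theorem of Räcke (2008), as stated in Duan (2026, Theorem 7). Given a graph with positive capacities, one can compute in polynomial time a list of trees with these properties:

- The leaves of each tree are the nodes of the graph.
- The capacity of a tree edge equals the capacity of the graph cut that it induces on the leaves.
- For every node set $X$, some tree has a set of edges that separates $X$ from the other leaves, with total capacity at most $O(\log n)$ times the capacity of the cut of $X$.

Give each edge of $G$ capacity $d$. Identify $S_0$ with a new node $z$, and join $z$ to every other node by an additional edge of capacity $c$. Rounding $c$ and $d$ to rationals loses only a constant factor. The cut of a set $X\subseteq V\setminus S_0$ now has capacity $\Phi(X)$.

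For every edge $f$ of every tree, let $X_f$ be the set of leaves that $f$ separates from $z$. Let $\mathcal C$ consist of the connected components of all the graphs $G[X_f]$. The values of $\Phi$ on the components of $G[X_f]$ sum to $\Phi(X_f)$.

Form an auxiliary graph with a node of weight $\Phi(C)$ for each $C\in\mathcal C$. Two such nodes are adjacent if their sets intersect or are joined by an edge of $G$. For each $s\in S_1$, add a terminal of weight zero, adjacent to the sets containing $s$. Run the $O(\log k)$-approximation of Klein and Ravi (1995) for node-weighted Steiner tree, and let $U$ be the union of the chosen sets. Then $U$ is consistent. Since $\Phi$ is subadditive, $\Phi(U)$ is at most the weight of the Steiner tree.

Let $U^*$ be a consistent set minimizing $\Phi$. By the third property, some sets $X_f$ cover $U^*$ and have total $\Phi$-value $O(\log n)\,\Phi(U^*)$. Since $G[U^*]$ is connected, those of their components that meet $U^*$ connect all terminals in the auxiliary graph. So the optimal Steiner tree has weight $O(\log n)\,\Phi(U^*)$. □

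*Proof of Theorem 3.* Let $U$ be the set found in step 1. By (1), Theorem 2 and $d\le c$,

$$\overline{\mathrm{Cost}}(\hat T)\le\Phi(U)+dL^{11}\big(|U|+|\delta(U)|\big)\le(1+L^{11})\,\Phi(U).$$

By Lemma 5 and (2), $\Phi(U)\le O(\log n\log k)\cdot\mathrm{OPT}$. □

### The Shape of the Most Likely Cascade

Theorem 2 also constrains the exact optimum, however it is computed.

**Corollary 1.** *Suppose that Assumption 1 holds, that $|\delta(X)|\ge\varepsilon\Delta|X|$ whenever $|X|\le n/2$, and that $S_0=\emptyset$. Put*

$$y=\frac{2(c/d+L^{11})\,n}{\varepsilon\Delta}.$$

*If $k>y$, then every optimal cascade has all but at most $y$ nodes of $V$ on a single level. If $S_1=V$, the same conclusion holds for every $p\le1/2$ with $y=2L^{11}n/(\varepsilon\Delta)$.*

*Proof.* Let $T$ be an optimal cascade, with node set $U$. We may assume that it is a tree. Partition $V$ into the levels of $T$ and the class $V\setminus U$, and let $n^*$ be the size of a largest class. Every other class has at most $n/2$ nodes. Counting the edges between classes gives

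$$|\delta(U)|+\mathrm{skew}(T)\ge\varepsilon\Delta(n-n^*)/2.\tag{3}$$

Compare $T$ with the spanning tree of $G$ given by Theorem 2. By (1), the left side of (3) is at most $(c/d+L^{11})n$, and at most $L^{11}n$ if $U=V$. Hence $n^*\ge n-y$. The class $V\setminus U$ is not a largest class, because it has at most $n-k<n-y$ nodes in the first case and is empty in the second. □

**Remark.** The factor $L^{11}$ in Theorem 2 cannot be replaced by a function of $\varepsilon$ alone. With high probability, the random graph $G(n,1/2)$ satisfies the hypotheses on the network in Corollary 1 with constant $\varepsilon$, and has no dominating set of size $\frac12\log_2n$. In a rooted spanning tree, the nodes outside any level other than the root's form a dominating set. So (3) shows that every rooted spanning tree has skew $\Omega(n\log n)$.

## Conclusions

For a common transmission probability $p\le1/2$, same-level edges change both the complexity and the solutions of CascadeMLE. In general, the exact objective admits essentially nothing better than the ratio obtained from an unweighted Steiner tree. Under Assumption 1, it is within a polylogarithmic factor of an objective that depends only on the size and the boundary of the infected set, and it can be approximated within a polylogarithmic factor. Corollary 1 is also a caution: on the expanders that it covers, once $\Delta$ is large, the most likely timeline has one enormous level whatever the true course of the outbreak was.

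Our guarantee improves on Theorem 1(c) only when $\Delta d/c$ exceeds a large power of $\log n$. It is open whether $\log n$ can be replaced by $\log\Delta$ in Theorem 2, and whether a single logarithm suffices. Networks with widely varying degrees or transmission probabilities are not covered by our algorithm.
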